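\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\RDA}{R_{\mathrm{DA}}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\mar}{mar}

\title{Fast Rates for Data-Augmentation Graph Regularization\\ via a Comparison Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Laplacian regularization on a data-augmentation graph can classify a sample from few labels.
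Oberman (2026) bounds its expected transductive error by $C/n+\RDA(y)$, where $n$ is the number of
labels, $\RDA(y)$ is a multiple of the graph cut, and $C$ is of order $q$ when the graph has $q$
pure components of comparable size. The known proof goes through algorithmic stability and an
optimized family of bounds due to Johnson and Zhang. We give a short, self-contained proof that uses
neither. A comparison principle produces one score that commits many leave-one-out mistakes at once,
and the cost of that score counts the mistakes. The proof gives $C=q+1$ and needs no balance
condition and no Lipschitz condition. We also include a direct proof of the accompanying oracle
inequality.
\end{abstract}

\section{Introduction}

Data augmentation links the points of an unlabeled sample into a graph, and a few labels can then be
spread along its edges. \citet{oberman} quantifies how few. His main bound (Theorem~9 there) is
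\begin{equation}\label{eq:target}
\E[\err]\le \frac Cn+\RDA(y),
\end{equation}
with $C=\Theta(q)$ when the $q$ pure components of the graph are balanced.

The route to \eqref{eq:target} is that of \citet{jz}. One estimates how far the fitted score moves
when a label is removed, and converts this movement into classification error. The result is a
family of bounds involving the $p$-th moments of the diagonal of the kernel. One then optimizes the
regularization weight, sends $p\to\infty$, and estimates the diagonal as the ridge parameter tends to
zero. The last step introduces the size of the smallest component, and with it the balance
condition. \citet{oberman} proves the stability estimate and cites \citet{jz} for the optimization.

This paper uses the \emph{direction} in which the score moves, and never estimates the distance.
Because edge weights are nonnegative, minimizers depend monotonically on the loss. So any collection
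of leave-one-out solutions lies between two fixed scores, whose costs are bounded by testing against
the true labels. Once one mistake per component is set aside, the others each use up a fixed part of
that cost. This is the whole proof.

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{The error bound without stability (Theorem~\ref{thm:main}).} We prove
\eqref{eq:target} for the same algorithm and the same $\RDA(y)$, with $C=q+1$. The argument involves
no matrix inverse, no eigenvalue, and no optimization over parameters.
\item \textbf{The oracle inequality in a few lines (Theorem~\ref{thm:oracle}).} The error bound no
longer depends on this companion result (Theorem~6 of \citealp{oberman}). We prove it separately,
with the same constant. Here the mechanism is classical and only the presentation is shorter.
\end{itemize}

\paragraph{Consequences.}
(i) \emph{Balance is unnecessary.} The rate remains $q/n$ whatever the sizes of the components.
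(ii) \emph{One setting serves every label budget.} Both regularization parameters can be fixed
independently of $n$.
(iii) \emph{The cut term can also decay.} A small change in the count allows a regularization weight
of order $1/n$, with any ridge parameter (Proposition~\ref{prop:more}).

\section{Setup and notation}

The sample consists of nodes $1,\dots,m$ with labels $y_j\in\{1,\dots,K\}$, $K\ge2$. A \emph{score}
is a matrix $g\in\R^{m\times K}$ with rows $g_j$, and $Y$ is the score with rows $Y_j=e_{y_j}$. The
margin of $g$ at $j$ is
\[
\mar_j(g)=g_{j,y_j}-\max_{k\ne y_j}g_{j,k}.
\]
We say that $g$ \emph{misclassifies} $j$ if $\mar_j(g)\le0$, so ties count as errors. The loss
$\ell(\cdot,y):\R^K\to\R$ is convex, and $\ell_j(g)=\ell(g_j,y_j)$. Norms are Euclidean. The order
$\le$, the minimum $\wedge$ and the maximum $\vee$ act entry by entry.

\paragraph{Transductive data.}
The labels of a uniformly random set of $n$ nodes are revealed. For $n<m$, $\err$ is the fraction of
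the other $m-n$ nodes that the fitted score misclassifies.

\subsection{The graph}
The augmentations determine symmetric weights $w_{ij}\ge0$ with degrees $S_j=\sum_iw_{ij}>0$. We use
nothing else about them. Put $S_{\max}=\max_jS_j$ and $s=\sum_j1/S_j$. An edge is an unordered pair
of distinct nodes with positive weight. Deleting the edges between different labels leaves $q$
connected pieces, the \emph{pure components}. The energy of a score on a set of nodes $P$ is
\[
\En_P(g)=\sum_{\{i,j\}\subset P}w_{ij}\Big\|\frac{g_i}{\sqrt{S_i}}-\frac{g_j}{\sqrt{S_j}}\Big\|^2 .
\]
Fix $\rho>0$ such that, for every score $g$ and all $i,j$ in a common pure component $P$,
\begin{equation}\label{eq:rho}
\Big\|\frac{g_i}{\sqrt{S_i}}-\frac{g_j}{\sqrt{S_j}}\Big\|^2\le\rho\,\En_P(g).
\end{equation}
By Cauchy--Schwarz along a path, any $\rho$ at least the sum of $1/w_{ij}$ over all edges works, and
this choice does not depend on the labels. The best choice is the largest effective resistance
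within a pure component.

\subsection{The regularizer and the algorithm}
A symmetric positive definite $\bK\in\R^{m\times m}$ defines
\[
\langle f,g\rangle=\sum_kf_{\cdot,k}^\top\bK^{-1}g_{\cdot,k},\qquad Q(g)=\langle g,g\rangle .
\]
The \emph{graph kernel} with ridge parameter $\alpha>0$ is
$\bK^{-1}=\alpha\mathbf S^{-1}+\mathcal L_{\mathbf S}$, where $\mathbf S=\operatorname{diag}(S_j)$
and $\mathcal L_{\mathbf S}$ is the normalized Laplacian. For this kernel,
\begin{equation}\label{eq:Q}
Q(g)=\alpha\sum_j\|g_j\|^2/S_j+\En_{\{1,\dots,m\}}(g).
\end{equation}

\begin{definition}[Fitted score]\label{def:fit}
Let $\lambda>0$ and $\mu=\lambda n$. For a set of nodes $T$ of any size, $f^T$ is the unique
minimizer of $\sum_{j\in T}\ell_j(g)+\mu Q(g)$.
\end{definition}

For $|T|=n$ this is the algorithm of \citet{oberman}, which minimizes the average loss plus
$\lambda Q$.

\section{The transductive oracle inequality}

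The first result concerns the surrogate loss and holds for any kernel.

\begin{theorem}[Oracle inequality]\label{thm:oracle}
Suppose that each $\ell(\cdot,y)$ is $\sigma$-Lipschitz on a set containing the rows of the fitted
scores. For a uniformly random set $T$ of size $n\le m$,
\[
\E\Big[\frac1n\sum_{i\in T}\ell_i(f^{T\setminus i})\Big]
\le\min_g\Big\{\frac1m\sum_{j=1}^m\ell_j(g)+\lambda Q(g)\Big\}
+\frac{\sigma^2}{2\lambda n}\cdot\frac{\operatorname{tr}\bK}{m}.
\]
\end{theorem}

\paragraph{Reading the bound.}
The leave-one-out loss exceeds the fully labeled optimum by $O(1/n)$. When a label is removed, the
others keep their weight $1/n$, exactly as in the proof given by \citet{oberman}.

\paragraph{Proof idea.}
Adding the optimality conditions of $f^T$ and $f^{T\setminus i}$ shows that the increase $\delta$ of
the loss at $i$ satisfies $\delta^2\le\sigma^2\bK_{ii}\,\delta/(2\mu)$. See
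Appendix~\ref{app:oracle}.

\section{Comparison controls the classification error}\label{sec:main}

In this section $\bK$ is the graph kernel.

\begin{definition}[Alignment error]
The normalized cut and the data-augmentation alignment error are
\[
\cut(y)=\En_{\{1,\dots,m\}}(Y),\qquad \RDA(y)=\frac\lambda a\cut(y),
\]
where $a$ is the loss scale of Assumption~\ref{ass:margin}. Thus $Q(Y)=\alpha s+\cut(y)$.
\end{definition}

An edge contributes $w_{ij}(1/S_i+1/S_j)$ to the cut if its labels differ, and
$w_{ij}(S_i^{-1/2}-S_j^{-1/2})^2$ otherwise. This agrees with Definition~7 of \citet{oberman}.

\begin{assumption}[One-versus-rest loss with a margin]\label{ass:margin}
The loss is $\ell(v,y)=\sum_k\phi_0(v_k,\delta_{y,k})$, where for $t\in\{0,1\}$ the function
$\phi_0(\cdot,t)$ is convex, nonnegative and zero at $t$. For some $a>0$,
\[
c=\inf\{x:\phi_0(x,1)\le a\}-\sup\{x:\phi_0(x,0)\le a\}>0 .
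\]
\end{assumption}

This spells out the class of losses used by \citet{oberman} in Assumption~8(ii), Lemma~15 and the
first step of the proof of Theorem~9. For example, the squared loss has $a=1/16$ and $c=1/2$. The
constants enter only through the implication
\begin{equation}\label{eq:margin}
\ell_j(g)\le a\quad\Longrightarrow\quad\mar_j(g)\ge c .
\end{equation}

\begin{theorem}[Error bound]\label{thm:main}
Under Assumption~\ref{ass:margin}, let $\lambda\ge a\rho S_{\max}/c^2$. For every $\alpha>0$ and
$1\le n<m$,
\begin{equation}\label{eq:main}
\E[\err]\le\frac{q}{n+1}+\frac{\lambda\alpha s}{a}+\RDA(y).
\end{equation}
In particular, if $\alpha\le a/(\lambda sm)$, then for every $1\le n<m$,
\[
\E[\err]\le\frac{q+1}{n}+\RDA(y).
\]
\end{theorem}

\paragraph{Interpretation.}
This is \eqref{eq:target}, with parameters that depend neither on $n$ nor on the labeled set. As in
the original proof, the ridge is taken small enough to be absorbed into $C/n$. The original constant
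carries the factor $m/m_1\ge q$, where $m_1$ is the size of the smallest pure component, along with
constants of the loss. Here it is $q+1$.

\paragraph{Proof idea.}
Among $n+1$ labeled nodes, call a node a mistake if it is misclassified when its own label is
withheld. Choose one mistake as a representative in each pure component that has any. By comparison,
a single score of cost at most $\mu Q(Y)$ misclassifies all the representatives. Within a component,
either every other mistake has loss above $a$ under this score, or the score varies sharply and has
large energy. Both cases cost at least $a$ per remaining mistake, so there are at most $q+\mu Q(Y)/a$
mistakes. See Appendix~\ref{app:main}.

\medskip
The next statement, which Theorem~\ref{thm:main} does not need, covers the case where $\alpha$ is
prescribed. Let $\gamma>0$ be a lower bound for the nonzero eigenvalues of the unnormalized
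Laplacians of the pure components. Put $r=\lceil2/c\rceil$ and $\lambda_0=2r^3aS_{\max}/\gamma$.

\begin{proposition}[Arbitrary ridge]\label{prop:more}
Under Assumption~\ref{ass:margin}, let $\alpha>0$ and $1\le n<m$.
\begin{enumerate}
\item[(i)] The bound \eqref{eq:main} holds for every $\lambda\ge\lambda_0/n$. The choice
$\lambda=\lambda_0/n$ gives \eqref{eq:target} with $C=q+\lambda_0\alpha s/a$.
\item[(ii)] If no edge joins different labels, then $\E[\err]\le q/(n+1)$ for every $\lambda>0$.
\end{enumerate}
\end{proposition}

\begin{remark}[The two forms of the bound]
Since $\RDA(y)$ is proportional to $\lambda$, it matters how small $\lambda$ may be. With
$\lambda=\lambda_0/n$, every term of \eqref{eq:main} is $O(1/n)$, which is the behavior that
\citet{oberman} calls multiplicative. Part (ii) is stated separately because unequal degrees can
make $\cut(y)$ positive even when the augmentations never mix labels.
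\end{remark}

\section{Related work}

\subsection{Stability and leave-one-out bounds}
The identity between expected test error and expected leave-one-out error goes back to \citet{lb}.
Stability of regularized minimizers is due to \citet{be} and \citet{zhang}; see also
\citet[Chapter~13]{ssbd}. Our proof of Theorem~\ref{thm:oracle} is a compressed form of their
argument.

\subsection{Comparison principles}
Lemma~\ref{lem:compare} is a special case of the monotonicity theorem of \citet{topkis} for
submodular minimization, and we reproduce its short proof. Maximum principles are an established
tool for Laplacian learning on random geometric graphs \citep{gtm,cst}. That labels propagate
correctly through nearly disconnected clusters is studied, for other losses, by \citet{hhrs};
Proposition~\ref{prop:more}(ii) is an elementary statement of that kind.

\subsection{Closest prior results}
The bound \eqref{eq:target} and its reading in terms of augmentations are due to \citet{oberman}.
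The loss class, the normalized cut, the pure components and the fast rate under balance come from
\citet{az} and \citet{jz}, whose argument is the simplest earlier proof we know. In online learning,
\citet{hp} bound mistakes through the cut and the resistance diameter. \citet{herbster} refines this
so that each cluster costs one additional mistake. Our count has the same shape, but those results
concern perceptron-type algorithms. The step we have not seen elsewhere is
Lemma~\ref{lem:pess}, which merges leave-one-out mistakes into one score of bounded cost.

\section{Discussion}

\paragraph{Why balance disappears.}
On an isolated component, only the ridge penalizes a constant shift of $g_j/\sqrt{S_j}$, and it does
so weakly when the component is small. A uniform stability estimate must be tuned to the worst such
component. Our count gives up one mistake per component and afterwards looks only at differences
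within components, which such shifts do not affect.

\paragraph{Limitations.}
Comparison needs nonnegative weights and a loss that separates over classes, whereas stability
applies to any kernel. Theorem~\ref{thm:main} is informative only when
$\cut(y)<c^2/(\rho S_{\max})$; larger cuts call for Proposition~\ref{prop:more}(i). We do not claim
that $\lambda_0$ is optimal, and when $c$ or $\gamma$ is small the bounds of \citet{jz} can have a
better coefficient on the cut. The infinite-data feature theorem of \citet{oberman} is a separate
statement and is not treated here.

\appendix
\section{Proofs}

Theorem~\ref{thm:main} needs only Sections~\ref{app:tools} and~\ref{app:main}. Every objective below
is a finite convex function plus $\mu Q$, so it has exactly one minimizer.

\subsection{Two tools: optimality and comparison}\label{app:tools}

\paragraph{Optimality.}
If $H$ is convex and $f$ minimizes $H+\mu Q$, then
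\begin{equation}\label{eq:opt}
H(f)-H(g)\le2\mu\langle f,g-f\rangle\qquad\text{for every score }g .
\end{equation}
Indeed, comparing $f$ with $f+t(g-f)$ for $0<t\le1$ gives
$0\le t\,(H(g)-H(f))+2\mu t\langle f,g-f\rangle+\mu t^2Q(g-f)$. Divide by $t$ and let $t\to0$.

\begin{lemma}[Comparison]\label{lem:compare}
Let $Q$ be given by \eqref{eq:Q}, and let $H,H'$ be sums of convex functions of single entries. Let
$f,f'$ minimize $F=H+\mu Q$ and $F'=H'+\mu Q$. If $H'-H$ is nondecreasing in each entry, then
$f'\le f$.
\end{lemma}

\begin{proof}
We have $F(f\wedge f')+F(f\vee f')\le F(f)+F(f')$. Indeed, terms involving one entry contribute
equally to both sides. The other terms are nonpositive multiples of products of two entries, and
$(x\wedge x')(z\wedge z')+(x\vee x')(z\vee z')\ge xz+x'z'$. Since $F(f\vee f')\ge F(f)$, it follows
that $F(f\wedge f')\le F(f')$. Adding the nondecreasing function $H'-H$ gives
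$F'(f\wedge f')\le F'(f')$. By uniqueness, $f\wedge f'=f'$.
\end{proof}

\subsection{The oracle inequality (Theorem~\ref{thm:oracle})}\label{app:oracle}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
For $i\in T$ put $d=f^{T\setminus i}-f^T$ and $\delta=\ell_i(f^{T\setminus i})-\ell_i(f^T)$. Apply
\eqref{eq:opt} to each of the two minimizers, with the other as $g$, and add. The shared losses
cancel, leaving $2\mu Q(d)\le\delta$. Cauchy--Schwarz applied to
$d_{i,k}=(\bK^{1/2}e_i)^\top(\bK^{-1/2}d_{\cdot,k})$ gives $\|d_i\|^2\le\bK_{ii}Q(d)$. Hence
\[
\delta^2\le\sigma^2\|d_i\|^2\le\sigma^2\bK_{ii}\,\delta/(2\mu),
\qquad\text{so}\qquad\delta\le\sigma^2\bK_{ii}/(2\mu).
\]
Sum over $i$ and use the minimality of $f^T$. For any fixed $g$,
\[
\sum_{i\in T}\ell_i(f^{T\setminus i})
\le\mu Q(g)+\sum_{i\in T}\Big(\ell_i(g)+\frac{\sigma^2\bK_{ii}}{2\mu}\Big).
\]
Each node lies in $T$ with probability $n/m$. Take expectations and divide by $n$.
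\end{proof}

\subsection{From comparison to the error bound (Theorem~\ref{thm:main})}\label{app:main}

From now on the setting is that of Section~\ref{sec:main}. For a set $T$ of $n+1$ nodes, the set of
\emph{mistakes} is
\[
M=\{i\in T:\ f^{T\setminus i}\text{ misclassifies }i\}.
\]
Drawing $n$ labeled nodes and then one test node is the same as drawing $T$ uniformly and then
withholding a uniform element of it. So $\E[\err]=\E|M|/(n+1)$. Since $\mu=\lambda n$ and
$Q(Y)=\alpha s+\cut(y)$, the bound \eqref{eq:main} follows once we show, for every $T$, that
\begin{equation}\label{eq:count}
a\,(|M|-q)\le\mu Q(Y).
\end{equation}

\begin{lemma}[One score for many mistakes]\label{lem:pess}
For every $I\subset M$ there is a score $h$ that misclassifies every node of $I$ and satisfies
\begin{equation}\label{eq:cost}
\sum_{j\in T\setminus I}\ell_j(h)+2\mu\sum_P\En_P(h-Y/2)\le\mu Q(Y),
\end{equation}
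where $P$ runs over the pure components.
\end{lemma}

\begin{proof}
\emph{Step 1: bracket the leave-one-out solutions.} By Assumption~\ref{ass:margin},
$\ell_j(g)=\ell_j(g\vee Y)+\ell_j(g\wedge Y)$. Both parts are convex, nonnegative and zero at $Y$.
The first is nondecreasing in $g$ and the second is nonincreasing. Let $g^\pm$ minimize
$H^\pm+\mu Q$, where
\[
H^-(g)=\sum_{j\in T\setminus I}\ell_j(g)+\sum_{j\in I}\ell_j(g\vee Y),\qquad
H^+(g)=\sum_{j\in T\setminus I}\ell_j(g)+\sum_{j\in I}\ell_j(g\wedge Y).
\]
For $i\in I$, the difference
\[
H^-(g)-\sum_{j\in T\setminus i}\ell_j(g)=\ell_i(g\vee Y)-\sum_{j\in I\setminus i}\ell_j(g\wedge Y)
\]
is nondecreasing, and the corresponding difference for $H^+$ is nonincreasing.
Lemma~\ref{lem:compare} gives
\[
g^-\le f^{T\setminus i}\le g^+\qquad\text{for all }i\in I .
\]
Take the lower value for the true class and the upper value for the others:
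\[
h_{j,y_j}=g^-_{j,y_j},\qquad h_{j,k}=g^+_{j,k}\quad(k\ne y_j).
\]
Then $\mar_i(h)\le\mar_i(f^{T\setminus i})\le0$ for all $i\in I$.

\emph{Step 2: test against the true labels.} Since $H^\pm(Y)=0$, inequality \eqref{eq:opt} gives
\[
H^\pm(g^\pm)\le2\mu\langle g^\pm,Y-g^\pm\rangle=\tfrac12\mu Q(Y)-2\mu Q(g^\pm-Y/2).
\]
As $Q\ge\sum_P\En_P$, the left side of \eqref{eq:cost} is at most $\frac12\mu Q(Y)$ when $h$ is
replaced by $g^-$ or by $g^+$. That left side is a sum of nonnegative terms, one for each pure
component $P$ and class $k$, each involving only the entries $(j,k)$ with $j\in P$. Labels are
constant on $P$, so on each such block $h$ equals $g^-$ or equals $g^+$. Adding the two bounds proves
\eqref{eq:cost}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In each pure component that meets $M$, choose a mistake of least degree as its representative. Let
$I$ be the set of representatives, take $h$ from Lemma~\ref{lem:pess}, and put
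$u_j=(h_j-Y_j/2)/\sqrt{S_j}$.

\emph{Step 1: a change of margin forces variation.} Let $i\in I$ have label $y$, and let $j$ be a node
of the same pure component with $S_j\ge S_i$ and $\mar_j(h)\ge t>0$. Choose $k\ne y$ with
$h_{i,y}\le h_{i,k}$. Then
\[
(u_j-u_i)\cdot(e_y-e_k)\ge\frac{t-1/2}{\sqrt{S_j}}+\frac{1/2}{\sqrt{S_i}}\ge\frac t{\sqrt{S_j}},
\]
and therefore
\begin{equation}\label{eq:gap}
\|u_j-u_i\|^2\ge\frac{t^2}{2S_{\max}} .
\end{equation}

\emph{Step 2: count.} Let $P$ contain $N\ge1$ mistakes, with representative $i$. We claim that $P$
contributes at least $a(N-1)$ to the left side of \eqref{eq:cost}. This is clear if $\ell_j(h)>a$ for
each of its $N-1$ other mistakes $j$. If not, one of them has $\mar_j(h)\ge c$ by \eqref{eq:margin}.
Then \eqref{eq:rho}, \eqref{eq:gap} and the choice of $\lambda$ give
\[
2\mu\,\En_P(h-Y/2)\ge\frac{\lambda n\,c^2}{\rho S_{\max}}\ge an\ge a(N-1).
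\]
Summing over the at most $q$ components that meet $M$ proves \eqref{eq:count}, hence
\eqref{eq:main}. Finally, $\alpha\le a/(\lambda sm)$ gives $\lambda\alpha s/a\le1/m\le1/n$.
\end{proof}

\subsection{Arbitrary ridge (Proposition~\ref{prop:more})}

\begin{proof}[Proof of (i)]
We use more representatives. Note that $c\le1$, so $r\ge2$. Split the mistakes of each pure component
into groups of size $r$ and at most one smaller group. Let $I$ consist of one node of least degree
from each group, and define $h$ and $u$ as above. If $\bar u_j$ denotes the mean of $u$ over the pure
component of $j$, then \eqref{eq:cost} and the definition of $\gamma$ give
\[
\sum_{j\in T\setminus I}\ell_j(h)+2\mu\gamma\sum_j\|u_j-\bar u_j\|^2\le\mu Q(Y).
\]
Consider a group of size $N$ with representative $i$. If its other members all have loss above
$ra/(r-1)$, it contributes at least $(N-1)ra/(r-1)$ to the left side. Otherwise, by convexity, some
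other member $j$ has $\ell_j\big((1-\frac1r)h+\frac1rY\big)\le a$. By \eqref{eq:margin},
$(1-\frac1r)\mar_j(h)+\frac1r\ge c\ge\frac2r$, so $\mar_j(h)\ge1/r$. By \eqref{eq:gap} and
$\mu\ge\lambda_0$, the nodes $i$ and $j$ then contribute at least
\[
\mu\gamma\|u_j-u_i\|^2\ge\frac{\mu\gamma}{2r^2S_{\max}}\ge ra .
\]
In both cases the group contributes at least $aN$ if $N=r$, and at least $a(N-1)$ if $N<r$. At most
$q$ groups have $N<r$, so \eqref{eq:count} holds.
\end{proof}

\begin{proof}[Proof of (ii)]
The objective now separates over pure components and classes. Consider a component $P$ with label $y$
that contains a labeled node. On $P$ the fitted columns $k\ne y$ vanish, since zero has no cost. Let
$v$ be the fitted column $y$ on $P$. Replacing $v$ by $v\vee0$ increases neither the loss nor $Q$, so
$v\ge0$.

Suppose that $v$ has a zero. If $v\not\equiv0$, some zero has a positive neighbor, and raising that
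zero slightly lowers $Q$ without increasing the loss. If $v\equiv0$, raising a labeled entry to a
small $t>0$ adds $O(t^2)$ to $Q$ and lowers the loss by at least $t\,\phi_0(0,1)$, where
$\phi_0(0,1)>a$ by \eqref{eq:margin}. Both cases contradict minimality. So $v>0$, and all of $P$ is
classified correctly. A mistake must therefore be the only node of $T$ in its component, and
$|M|\le q$.
\end{proof}

\end{document}
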